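# Cost-Aware Pairwise Pure Exploration: A √K Overhead at Every Confidence Level and the Exact Price of Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In pairwise pure exploration, a learner pays an arm-specific random cost for each pull and must find an answer defined by comparisons between $K$ arms. Wu et al. (2025) proved that the expected cost can be kept asymptotically below $\theta T^*L$, where $L=\log(1/\delta)$, $T^*$ is the characteristic cost, and $\theta>1$ for general exponential families. We replace this limit by a bound that holds at every confidence level. For every pairwise task, our algorithm pays $T^*[L+\widetilde O(\sqrt L+\sqrt K)]$, plus the price of logarithmically many pulls of each arm that the answer does not involve. The constants do not depend on the task or on the sizes of the costs. Both $\sqrt L$ and $\sqrt K$ are necessary up to logarithmic factors, whereas unrestricted identification problems are known to need an overhead of order $K$. When some arms are free, we also find the exact trade-off between cost and time: a strategy with expected duration $t$, where $L\ll t\ll L^{3/2}$, pays at best $T^*L+(A^*+o(1))L^2/t$ for an explicit $A^*$, and our algorithm attains this value.

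## 1 INTRODUCTION

Pure exploration in multi-armed bandits asks for a reliable answer to a question about the arms. Wu et al. (2025) introduced *pairwise exploration tasks*, which include best arm identification (BAI), top-$m$ identification and ranking, and gave each arm its own, possibly zero, cost. Their main theorem states that the algorithm CAET satisfies
$$\limsup_{\delta\to0}\frac{\mathbb E[\mathrm{cost}]}{\log(1/\delta)}\le\theta\,T^*(\boldsymbol c,\boldsymbol\mu).$$
When some arms are free, its stopping time has order $\log^{1+r}(1/\delta)$ for a chosen $r\in(0,1/2)$.

This leaves two questions open. First, $T^*$ is the price of *verifying* the correct answer. The learner must also *find* the answer, and may pay for many comparisons that turn out to be irrelevant. The limit hides this expense. Second, the theorem does not say how much cost is saved by a longer experiment. Our contributions are as follows.

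- **A bound at every confidence level.** Theorem 2 bounds the expected cost for all pairwise tasks, with leading term exactly $T^*L$ and overhead $T^*\,\widetilde O(\sqrt L+\sqrt K)$. It is uniform over cost vectors.
- **Matching lower bounds.** Theorem 1 shows that both parts of the overhead are needed, up to logarithmic factors.
- **The exact cost–time trade-off.** Theorem 3 determines the second term of the optimal cost when some arms are free. In the regime of CAET, our algorithm has cost $T^*L+(\sqrt{A^*}+o(1))L^{1-r}$ and duration $(\sqrt{A^*}+o(1))L^{1+r}$. When $A^*>0$, neither constant can be lowered without raising the other.

## 2 RELATED WORKS

**Asymptotic optimality** with unit costs goes back to Garivier and Kaufmann (2016), whose likelihood ratio statistic we use. Thresholds that remove the factor $\theta$ are due to Kaufmann and Koolen (2021), so that improvement alone is not new. Besides Wu et al. (2025), asymptotic results with costs were obtained by Kanarios et al. (2024) for BAI and by Gharat et al. (2026) for dueling feedback.

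**Finite-confidence bounds** with unit costs appear in Degenne et al. (2019) and Poiani et al. (2025). Their remainders are polynomial in $K$ and are not proportional to $T^*$. The closest result is by Chen et al. (2017). For Gaussian arms with unit costs and arbitrary answer sets, they prove an upper bound $O(T^*(L+K^3+K\log\Delta^{-1}))$, where $\Delta$ is the distance to the nearest alternative, and a worst-case lower bound $\Omega(T^*(L+K))$. We show that for pairwise tasks the exponent of $K$ is exactly $1/2$, with leading constant one and arbitrary costs. For unit-cost Gaussian BAI at fixed $\delta$, the gap-entropy bounds of Aronow et al. (2026) and Yao et al. (2026) are finer than ours.

**Free arms** also arise when the cost is regret. Yang et al. (2026) show that regret-optimal BAI needs $\omega(L)$ pulls, and Qin and Russo (2024) study the first-order frontier between regret and duration. Theorem 3(i) makes the first of these statements quantitative, for all pairwise tasks.

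We borrow several **techniques**. Searching first and verifying afterwards follows Karnin (2016) and Chen et al. (2017), and reusing a pilot sample goes back to Stein (1945). Our search combines witness sets (Bruce et al., 2005), priced queries (Charikar et al., 2000), and the fact that unambiguous certificates must intersect (Yannakakis, 1991). Our hard task adapts the pointer functions of Göös et al. (2015), in the tree form used by Ambainis et al. (2017) and Göös et al. (2017). Its analysis resembles random tree cutting (Janson, 2004). Square-root terms caused by equally close alternatives are classical in multihypothesis testing (Dragalin et al., 2000).

## 3 PROBLEM FORMULATION

### 3.1 Bandits with Arm-Dependent Costs

There are $K\ge2$ arms. A pull of arm $a$ returns a reward with mean $\mu_a$ and an independent cost with mean $c_a\ge0$. Both means are unknown. Rewards come from a known one-parameter exponential family, indexed by an open interval of means. With $V(x)$ the variance at mean $x$, the KL divergence is
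$$d(x,y)=\int_x^y\frac{z-x}{V(z)}\,dz .$$

**Assumption 1.** The reward means lie in a known compact interval $J$. The cost samples of each arm $a$ are nonnegative and have second moment at most $\kappa c_a^2$, for a known $\kappa\ge1$.

The sizes and ratios of the $c_a$ are unrestricted. For asymptotic statements, Corollary 1 removes the need to know $J$ and $\kappa$. After an affine change of the rewards we take $J=[0,1]$, and we write $0<v_-\le V\le v_+$ on $J$. The letter $C$ denotes constants that depend only on the family, $J$ and $\kappa$.

### 3.2 The Pairwise Pure Exploration Problem

**Definition 1** (Wu et al., 2025). A *pairwise exploration task* is a partition of the $K!$ orderings of the arms into at least two classes, called answers, such that each class $m$ consists of all orderings that place $a$ above $b$ for every $(a,b)$ in some set $\mathcal I_m$.

The open cells $\{\boldsymbol\mu:\mu_a>\mu_b\ \forall(a,b)\in\mathcal I_m\}$ are disjoint, and their union $\mathcal S$ is dense. For $\boldsymbol\mu\in\mathcal S$, let $\mathcal I(\boldsymbol\mu)$ be the comparisons of its answer and $\mathrm{supp}(\boldsymbol\mu)$ the arms occurring in them. The *gap* $\Delta_a(\boldsymbol\mu)$ is the least $|\mu_a-\mu_b|$ over the comparisons in $\mathcal I(\boldsymbol\mu)$ that involve $a$. It is $\infty$ outside the support. Put $\Delta_{\min}=\min_a\Delta_a(\boldsymbol\mu)$.

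**Definition 2.** A task is *gap-continuous* if $\Delta_a(\boldsymbol\mu)\le\Delta_a(\boldsymbol\nu)+2\|\boldsymbol\mu-\boldsymbol\nu\|_\infty$ for all $a$ and all $\boldsymbol\mu,\boldsymbol\nu\in\mathcal S$. We set $w=1$ for such tasks and $w=\sqrt K$ for all others.

**Example 1.** Suppose the task is to find the top $k$ arms for every $k$ in a set $\mathcal K$. This covers BAI, top-$m$ identification and ranking. In terms of decreasing order statistics,
$$\Delta_a(\boldsymbol\mu)=\min_{k\in\mathcal K}\max\{\mu_a-\mu_{(k+1)},\ \mu_{(k)}-\mu_a\},$$
so the task is gap-continuous.

### 3.3 Cost-Aware Pure Exploration with Fixed Confidence

Let $\delta\in(0,1/2)$ and $L=\log(1/\delta)$. A strategy is $\delta$-PAC if, for every $\boldsymbol\mu\in\mathcal S$, its stopping time $\tau$ is almost surely finite and it errs with probability at most $\delta$. If arm $a$ is pulled $N_a$ times, then $\mathbb E[\mathrm{cost}]=\sum_ac_a\mathbb E[N_a]$.

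**Preliminaries and Notations.** For $\boldsymbol n\in[0,\infty)^K$, define
$$\Phi_{ab}(\boldsymbol n;\boldsymbol\mu)=\inf_{x\le y}\{n_ad(\mu_a,x)+n_bd(\mu_b,y)\}.$$
This function is concave, homogeneous and nondecreasing in $\boldsymbol n$. When $\mu_a>\mu_b$, the infimum is attained at some $x=y\in[\mu_b,\mu_a]$. Let
$$F(\boldsymbol\mu)=\{\boldsymbol n:\Phi_{ab}(\boldsymbol n;\boldsymbol\mu)\ge1\ \ \forall(a,b)\in\mathcal I(\boldsymbol\mu)\},$$
$$T^*(\boldsymbol c,\boldsymbol\mu)=\inf_{\boldsymbol n\in F(\boldsymbol\mu)}\boldsymbol c\cdot\boldsymbol n,\qquad H(\boldsymbol c,\boldsymbol\mu)=\sum_a\frac{c_a}{\Delta_a(\boldsymbol\mu)^2}.$$
Substituting $\omega_a\propto c_an_a$ and sending the free coordinates to infinity shows that $T^*$ is the constant of Wu et al. (2025).

By Lemma 1 of Kaufmann et al. (2016), a $\delta$-PAC strategy satisfies $\sum_a\mathbb E_{\boldsymbol\mu}[N_a]d(\mu_a,\nu_a)\ge\mathrm{kl}(\delta,1-\delta)\ge L-1$ whenever $\boldsymbol\nu$ has a different answer from $\boldsymbol\mu$. Hence, if $\mathbb E[\tau]<\infty$,
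$$\sum_{a\in\mathrm{supp}(\boldsymbol\mu)}c'_a\,\mathbb E[N_a]\ge T^*(\boldsymbol c',\boldsymbol\mu)(L-1)\quad\text{for every }\boldsymbol c'\ge0.\tag{1}$$

## 4 LOWER BOUND

Inequality (1) misses two separate expenses.

**Theorem 1.**

(i) *For infinitely many $K$ there is a pairwise task with $K$ unit-cost arms and the following property. For every $\varepsilon\in(0,1/2]$, every $\delta\le1/8$ and every $\delta$-PAC strategy, some $\boldsymbol\mu\in\mathcal S\cap J^K$ with $\Delta_{\min}=\varepsilon$ has*
$$\mathbb E[\mathrm{cost}]\ge T^*(\boldsymbol c,\boldsymbol\mu)\Big(L+\frac{\sqrt K}{C\log^7K}\Big).$$

(ii) *For the ranking of three arms with $\boldsymbol c=(0,1,0)$, there is $\boldsymbol\mu\in J^3$ such that, for all small $\delta$, every $\delta$-PAC strategy has*
$$\mathbb E[\mathrm{cost}]\ge T^*(\boldsymbol c,\boldsymbol\mu)\big(L+\sqrt L/C\big).$$

**Proof sketch:** In (i), the arms encode a square table that hides a binary tree, with one node in each column. Checking a given tree involves about $\sqrt K$ arms, but finding its root requires reading nearly $K$ of them. In (ii), the middle arm is equally hard to separate from its two neighbors, so noise of either sign delays stopping. The full proofs are in Appendix B. ∎

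## 5 LOCATE-AND-CERTIFY ALGORITHM

We describe the algorithm, abbreviated LAC, for positive mean costs. If some arms may be free, we add a surcharge $\eta>0$ to every observed cost and call the result LAC($\eta$). The surcharge preserves Assumption 1.

### 5.1 Sampling Rule

LAC runs independent rounds $j=1,2,\dots$. For a sufficiently large constant $C_0$, depending only on the family, $J$ and $\kappa$, round $j$ uses
$$u_j=\log\big(Kj(L+2)\big),\qquad\beta=\beta_j=\lceil L+C_0u_j\rceil,\qquad m_j=2^j\lceil C_0u_j\rceil,$$
together with $s_0=0$ and $s_k=4^k\lceil C_0(u_j+\log k)\rceil$ for $k\ge1$.

A round has three steps, and each step uses only its own samples. If the costs observed in a step exceed its *budget*, the step is interrupted and the round is abandoned. A *clipped mean* is an empirical mean projected onto $J$.

**Step 1 (survey).** Pull each arm $m_j$ times. Let $q_a$ be its average cost, and let $B=m_j\sum_aq_a$. Apply the test of Section 5.2. Abandon the round if some $q_a=0$.

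**Step 2 (locate; budget $B$).** Each arm has a level $k_a$, initially $0$, and an interval $Q_a$, initially $J$. To *raise* arm $a$, increase $k_a$ by one, draw $s_{k_a}$ new samples, and let $Q_a$ be the points of $J$ within $2^{-k_a-1}$ of their clipped mean.

For $\boldsymbol\lambda\in\mathcal S$, let $k_a(\boldsymbol\lambda)$ be the least $k\ge0$ with $2^{-k}\le\Delta_a(\boldsymbol\lambda)/16$, and let $R(\boldsymbol\lambda)=\sum_aq_as_{k_a(\boldsymbol\lambda)}$. Repeat the following.

1. Choose $\boldsymbol\lambda\in\mathcal S\cap\prod_aQ_a$ minimizing $R$, and let $U=\{a:k_a<k_a(\boldsymbol\lambda)\}$.
2. If $U=\emptyset$, leave the loop and call $\boldsymbol\lambda$ the *anchor*.
3. If the task is gap-continuous, raise an arm of lowest level in $U$.
4. If it is not, put $z_a=q_as_{k_a+1}$ and $z(U)=\sum_{a\in U}z_a$. If some $a\in U$ has $z_a\le z(U)/\sqrt K$, raise that arm alone. Otherwise raise every arm of $U$.

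The minimizer exists because the box has nonempty interior and $R$ takes finitely many values below any bound. After the loop, abandon the round if $H(\boldsymbol q,\boldsymbol\lambda)>B$.

**Step 3 (certify; budget $\beta^2B$).** Only arms of $\mathrm{supp}(\boldsymbol\lambda)$ are pulled, in blocks of $g_a=\lceil\Delta_a(\boldsymbol\lambda)^{-2}\rceil$ pulls.

1. Take a pilot of $\lceil v_-\beta/2\rceil$ blocks from each such arm, with clipped mean $\tilde\mu_a$ and average cost $\tilde c_a$. For the other arms put $\tilde\mu_a=\lambda_a$ and $\tilde c_a=0$. Abandon the round unless $|\tilde\mu_a-\lambda_a|\le\Delta_a(\boldsymbol\lambda)/8$ for all $a$.
2. Let $\hat{\boldsymbol n}$ minimize $\tilde{\boldsymbol c}\cdot\boldsymbol n$ over $\{\boldsymbol n\in F(\tilde{\boldsymbol\mu}):n_a\le\beta g_a\ \forall a\}$.
3. For $t=\beta,\beta+1,\dots,2\beta$, bring each arm up to $\lceil t\hat n_a/g_a\rceil$ blocks, pilot included, and apply the test. If it never passes, go to the next round.

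Appendix A checks that $\hat{\boldsymbol n}$ exists and that these block counts are never smaller than the pilot.

### 5.2 Stopping Rule

Let $\boldsymbol N$ and $\hat{\boldsymbol\mu}$ be the counts and the unclipped empirical means of the current step. The generalized likelihood ratio for $\mu_a>\mu_b$ is $Z_{ab}=\Phi_{ab}(\boldsymbol N;\hat{\boldsymbol\mu})$. An answer $m$ *passes the test* if $Z_{ab}\ge\beta$ for all $(a,b)\in\mathcal I_m$. Step 1 tests the answer of $\hat{\boldsymbol\mu}$, if it has one. Step 3 tests the answer of the anchor. LAC stops at the first pass.

### 5.3 Decision Rule

LAC returns the answer that passed.

## 6 UPPER BOUND

Throughout this section,
$$\ell=\log\big(K(L+2)\log(e/\Delta_{\min})\big).$$
The complete proofs are in Appendix C.

### 6.1 Cost of Locating the Answer

A wrong candidate $\boldsymbol\lambda$ may call for many irrelevant arms. The key fact is that it always calls for a relevant one too. Say that arm $a$ is *needed* if its current level satisfies $2^{-k_a}>\Delta_a(\boldsymbol\mu)/32$.

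**Lemma 1.** *Suppose $\boldsymbol\mu\in\prod_aQ_a$ and $U\ne\emptyset$. Then $U$ contains a needed arm. If the task is gap-continuous, every arm of lowest level in $U$ is needed.*

Call an anchor *accurate* if $|\mu_a-\lambda_a|\le\Delta_a(\boldsymbol\lambda)/16$ for all $a$.

**Proposition 1.** *Suppose that every interval computed in Step 2 contains the true mean. Then Step 2, run without a budget, returns an accurate anchor, and its pull counts satisfy $\boldsymbol q\cdot\boldsymbol N\le Cw(u_j+\ell)H(\boldsymbol q,\boldsymbol\mu)$.*

### 6.2 Threshold in the Stopping Rule

**Proposition 2.** *For nonnegative costs with positive means and finite variances, LAC is $\delta$-PAC, even if $J$ or $\kappa$ is misspecified.*

### 6.3 Optimality in Expectation

**Theorem 2 (Upper Bound).** *Under Assumption 1, for every pairwise task, every $\delta\in(0,1/2)$, every $\boldsymbol\mu\in\mathcal S\cap J^K$ and every positive $\boldsymbol c$, LAC satisfies*
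$$\mathbb E[\mathrm{cost}]\le T^*(\boldsymbol c,\boldsymbol\mu)\Big(L+C\sqrt{L\log K}+Cw\ell\Big)+C\ell\sum_{a\notin\mathrm{supp}(\boldsymbol\mu)}c_a,$$
*where $w\le\sqrt K$. For any $\boldsymbol c\ge0$ and $\eta>0$, the same expression evaluated at $\boldsymbol c+\eta\boldsymbol 1$ bounds $\mathbb E[\mathrm{cost}]+\eta\,\mathbb E[\tau]$ for LAC($\eta$).*

**Proof sketch:** Every feasible allocation gives arm $a$ at least order $\Delta_a^{-2}$ pulls per unit of evidence, whatever the costs. The pilot is therefore contained in the final allocation and adds nothing to the bill. It estimates the gaps to relative accuracy $\sqrt{(\log K)/\beta}$, which gives the second term. The other expenses form a geometric series that essentially ends once $B$ reaches the bound of Proposition 1. ∎

The last term vanishes when the answer involves every arm. In Theorem 1(i) with $\varepsilon=K^{-1/2}$ it is at most $C\ell T^*$, so that lower bound does concern the term $w\ell$. Thus the worst-case overhead is $T^*(\sqrt L+\sqrt K)$ up to logarithmic factors.

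## 7 DISCUSSION ON SPECIAL CASES

We now fix an instance with free arms and ask what time is worth. Let $E$ be the set of comparisons $e\in\mathcal I(\boldsymbol\mu)$ between a costly arm $a(e)$ and a free arm $b(e)$. For $\boldsymbol y\in(-1,\infty)^E$, let $p(\boldsymbol y)$ be the minimum of $\boldsymbol c\cdot\boldsymbol n$ subject to

- $\Phi_{ab}(\boldsymbol n;\boldsymbol\mu)\ge1$ for the comparisons in $\mathcal I(\boldsymbol\mu)$ between two costly arms, and
- $n_{a(e)}\,d(\mu_{a(e)},\mu_{b(e)})\ge1+y_e$ for $e\in E$.

The function $p$ is finite, convex and nondecreasing, and $p(\boldsymbol 0)=T^*(\boldsymbol c,\boldsymbol\mu)$. Its subdifferential $\Lambda=\partial p(\boldsymbol 0)$ is the compact convex set of Lagrange multipliers of the second group of constraints. Define
$$\chi_e=\frac{(\mu_{a(e)}-\mu_{b(e)})^2}{2V(\mu_{b(e)})\,d(\mu_{a(e)},\mu_{b(e)})^2},\qquad A^*=\max_{\boldsymbol\xi\in\Lambda}\Bigg(\sum_{b\text{ free}}\sqrt{\sum_{e:\,b(e)=b}\xi_e\chi_e}\Bigg)^2 ,$$
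with $A^*=0$ if $E$ is empty.

**Theorem 3.** *Fix a task and an instance satisfying Assumption 1, and let $\delta\to0$.*

(i) *Any $\delta$-PAC strategies with $L\ll\mathbb E[\tau]\ll L^2$ satisfy*
$$\mathbb E[\mathrm{cost}]\ge T^*L+(A^*-o(1))\frac{L^2}{\mathbb E[\tau]}.$$

(ii) *If $1\ll M\ll\sqrt L$, then LAC($M^{-2}$) satisfies*
$$\mathbb E[\mathrm{cost}]=T^*L+\big(\sqrt{A^*}+o(1)\big)\frac LM,\qquad\mathbb E[\tau]=\big(\sqrt{A^*}+o(1)\big)ML.$$

The proof, in Appendix D, applies Theorem 2 to a cost vector that changes with $\delta$, so it needs the uniformity of that theorem. By Theorem 1(ii), no algorithm satisfies (ii) on all instances when $M\gg\sqrt L$.

**Corollary 1.** *For each $r\in(0,1/2)$ there is a $\delta$-PAC algorithm that knows neither $J$ nor $\kappa$ and satisfies, for every $\boldsymbol\mu\in\mathcal S$ and all nonnegative costs of finite variance,*
$$\mathbb E[\mathrm{cost}]=T^*L+\big(\sqrt{A^*}+o(1)\big)L^{1-r},\qquad\mathbb E[\tau]=\big(\sqrt{A^*}+o(1)\big)L^{1+r}.$$

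**Example 2.** In BAI where only the best arm, arm 1, is free, $p$ is affine and
$$A^*=\sum_{a\ne1}\frac{c_a(\mu_1-\mu_a)^2}{2V(\mu_1)\,d(\mu_a,\mu_1)^3}.$$
Theorem 3(i) relies only on (1), so it also applies to regret, where $c_a=\mu_1-\mu_a$.

## 8 CONCLUSIONS

In the worst case, identifying the answer to a pairwise task costs about $T^*(\sqrt L+\sqrt K)$ more than the classical lower bound. With free arms, the excess cost times the duration is $A^*L^2$ along the optimal frontier.

Several limitations remain. The logarithmic factors in Theorems 1 and 2 do not match. Our upper bounds require nonnegative cost samples, and they do not cover costs such as regret that are observed only through the rewards. For a general task, choosing the candidate in Step 2 may require a search over all answers.

# Supplementary Material

## A PROPERTIES OF THE CHARACTERISTIC COST

**Lemma 2.** *Let $\boldsymbol\mu\in\mathcal S\cap J^K$ and $\Delta_a=\Delta_a(\boldsymbol\mu)$.*

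(a) *If $\boldsymbol n\in F(\boldsymbol\mu)$, then $n_a\ge2v_-/\Delta_a^2$ for all $a$. If $n_a\ge8v_+/\Delta_a^2$ for all $a$, then $\boldsymbol n\in F(\boldsymbol\mu)$. Hence $2v_-H\le T^*\le8v_+H$.*

(b) *Let $\rho\le1/4$ and $\boldsymbol\nu\in J^K$ satisfy $|\nu_a-\mu_a|\le\rho\Delta_a$ on $\mathrm{supp}(\boldsymbol\mu)$. Then $\boldsymbol\nu$ lies in the same cell as $\boldsymbol\mu$, and $(1-2\rho)\Delta_a\le\Delta_a(\boldsymbol\nu)\le(1+2\rho)\Delta_a$. Moreover, $\Phi_{ab}(\boldsymbol n;\boldsymbol\nu)\ge(1-C\rho)\Phi_{ab}(\boldsymbol n;\boldsymbol\mu)$ for all $\boldsymbol n$ and all $(a,b)\in\mathcal I(\boldsymbol\mu)$.*

(c) *If $\boldsymbol n\in F(\boldsymbol\mu)$, $M\ge C$ and $n'_a=\min\{n_a,M/\Delta_a^2\}$, then $(1+C/M)\boldsymbol n'\in F(\boldsymbol\mu)$.*

**Proof:** Fix $(a,b)\in\mathcal I(\boldsymbol\mu)$ and put $D=\mu_a-\mu_b\ge\max(\Delta_a,\Delta_b)$. On $J$ we have
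$$\frac{(x-y)^2}{2v_+}\le d(x,y)\le\frac{(x-y)^2}{2v_-}.$$

(a) Taking $x=y$ equal to $\mu_a$ or $\mu_b$ gives $\Phi_{ab}\le\min(n_a,n_b)D^2/(2v_-)$. Apply this to the comparison that attains the gap. Conversely, every $x$ is at distance at least $D/2$ from $\mu_a$ or from $\mu_b$, so $\Phi_{ab}\ge\min(n_a,n_b)D^2/(8v_+)$.

(b) We have $\nu_a-\nu_b=sD$ with $|s-1|\le2\rho$, which proves the first two claims. The increasing affine map $\psi$ from $[\mu_b,\mu_a]$ onto $[\nu_b,\nu_a]$ has slope $s$ and moves each point by at most $\rho$. Since $\log V$ is Lipschitz on $J$, all $x,y\in[\mu_b,\mu_a]$ satisfy
$$d(\psi(x),\psi(y))=s^2\int_x^y\frac{z-x}{V(\psi(z))}\,dz\ge(1-C\rho)\,d(x,y).$$
Taking infima proves the last claim.

(c) If neither $a$ nor $b$ is truncated, or both are, then $\Phi_{ab}(\boldsymbol n';\boldsymbol\mu)\ge1$. Suppose only $a$ is truncated; the other case is symmetric. Let $x=\mu_a-tD$ with $t\in[0,1]$. Then $n'_ad(\mu_a,x)\ge Mt^2/(2v_+)$. Since $n_bd(\mu_b,\mu_a)\ge1$,
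$$n_bd(\mu_b,x)\ge\frac{d(\mu_b,x)}{d(\mu_b,\mu_a)}\ge1-\frac{2v_+}{v_-}t .$$
The sum of the two bounds is at least $1-C/M$ for every $t$. ∎

**Step 3 is well defined.** After the pilot check, Lemma 2(b) gives $\frac34\Delta_a(\boldsymbol\lambda)\le\Delta_a(\tilde{\boldsymbol\mu})\le\frac54\Delta_a(\boldsymbol\lambda)$. Since $\beta\ge C_0$, Lemma 2(a) shows that $\beta\boldsymbol g$ is feasible, and $\hat{\boldsymbol n}$ exists by compactness. Lemma 2(a) and $g_a\le2\Delta_a(\boldsymbol\lambda)^{-2}$ also give $\hat n_a\ge v_-g_a/2$. Hence $\lceil t\hat n_a/g_a\rceil\ge\lceil v_-\beta/2\rceil$ for all $t\ge\beta$.

## B LOWER BOUND

### B.1 Proof of Theorem 1(i)

**The task.** Let $D$ be a large integer, $k=2^D-1$ and $h=4D+2$. Consider a $k\times k$ table whose entries are $h$-bit words, and call the zero word *blank*. A *placement* $\pi$ puts the $k$ nodes of the complete binary tree with $D$ levels into the table, one node per column. The word of a node consists of a nonzero two-bit tag that says whether it is the root, followed by the addresses of its two children (zeros for a leaf). In the table of $\pi$, all other entries are blank.

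The *certificate* of $\pi$ specifies the $k$ node words and the $k-1$ blanks in the column of the root. The certificates of distinct placements $\pi,\pi'$ contradict each other:

- If the roots are in different columns, $\pi'$ puts a non-root word in the root column of $\pi$.
- If the roots are in the same column but different rows, $\pi'$ puts its root on a blank of $\pi$.
- Otherwise, take a highest node that is placed differently. Its parent has the same position but different words under $\pi$ and $\pi'$.

Introduce one reference arm and one arm per bit, so that $K=k^2h+1$. A bit equals one when its arm is above the reference arm. Each certificate is then a set of comparisons, and the corresponding classes of orderings are nonempty and disjoint. Make each remaining ordering a class of its own. This defines a pairwise task.

Let $\boldsymbol\mu^\pi$ give mean $1/2$ to the reference arm and means $1/2\pm\varepsilon$ to the other arms according to the table of $\pi$. Its support has at most $2kh$ arms, each with gap $\varepsilon$. By Lemma 2(a),
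$$T^*(\boldsymbol 1,\boldsymbol\mu^\pi)\le CkD/\varepsilon^2.\tag{2}$$

**Reading the table is hard.** Let $\pi$ be uniform. We claim that a randomized procedure that reads at most $q=k^2/(64D)$ entries finds $\pi$ with probability at most $1/4+2/k$.

We give the procedure extra information. A column is *opened* when a read hits its node or when $(k+1)/2$ of its entries have been read. The identities and positions of its node and of all descendants of that node are then revealed. We may assume that no entry is read twice and that revealed columns are not read again.

Given the history, the unrevealed nodes are assigned uniformly to the unrevealed columns. Independently of this assignment, their rows are independent and uniform among the unread rows. So each read hits a node with probability at most $2/k$. At most $2q/k$ columns are opened without a hit. The expected number of openings is therefore at most $4q/k$.

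Each opening reveals the subtree of a uniformly chosen unrevealed node, and the sizes of all subtrees sum to at most $kD$. So while at most $k/2$ nodes are revealed, an opening reveals at most $2D$ new nodes in conditional expectation. Stop counting when more than $k/2$ nodes are revealed. By Markov's inequality, this happens with probability at most
$$\frac{2D\cdot4q/k}{k/2}=\frac14.$$
If it does not happen, the root is uniform over at least $k/2$ columns. This proves the claim.

**From pulls to reads.** Fix a $\delta$-PAC strategy. We may assume that $\mathbb E[\tau]<\infty$ under each $\boldsymbol\mu^\pi$. Let $t$ be the expected number of pulls *outside* $\mathrm{supp}(\boldsymbol\mu^\pi)$, averaged over $\pi$. Put $\rho=1/(1024Dh)$ and $n_0=\lfloor v_-\rho^2/\varepsilon^2\rfloor$.

By Pinsker's inequality, the two laws of $n_0$ rewards with means $1/2\pm\varepsilon$ are within total variation distance $\rho$. They can therefore be written as $(1-\rho)P_0+\rho P_\pm$ with a common law $P_0$.

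We simulate the strategy exactly by reading the table. For each bit arm, with probability $\rho$ we read its entry and draw its first $n_0$ rewards from the appropriate $P_\pm$. Otherwise we draw them from $P_0$. If an arm is pulled more than $n_0$ times, we read its entry to generate the later rewards. The expected number of reads is at most
$$\rho k^2h+2kh+\frac{t\varepsilon^2}{v_-\rho^2},$$
where $2kh$ accounts for the arms in the support.

This quantity must exceed $q/8$. Otherwise, cutting the simulation off at $q$ reads would find $\pi$ with probability at least $1-\delta-1/8\ge3/4$, contrary to the claim. We have $\rho k^2h=q/16$, and $2kh\le q/32$ for large $D$. Hence
$$t\ge\frac{v_-\rho^2q}{32\varepsilon^2}\ge\frac{k^2}{CD^5\varepsilon^2}.$$

Choose a $\pi$ with at least $t$ expected pulls outside the support. By (1) and (2),
$$\mathbb E[\tau]\ge T^*\big(L-1+k/(CD^6)\big).$$
Since $k\ge\sqrt{K/(7D)}$ and $D\le\log_2K$, the result follows for large $D$. ∎

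### B.2 Proof of Theorem 1(ii)

Take $\mu_1=3/4$ and $\mu_3=1/4$. Choose $\mu_2$ between them so that $d(\mu_2,\mu_1)=d(\mu_2,\mu_3)=:I$. Then $T^*=1/I$.

For $i\in\{1,3\}$, let $\boldsymbol\nu^i$ be obtained by moving the mean of arm 2 to $\mu_i$. Let $\mathcal R$ be the event that the strategy stops and returns the ranking of $\boldsymbol\mu$. Each $\boldsymbol\nu^i$ is a limit of instances with a different ranking, and the probability of $\mathcal R\cap\{\tau\le n\}$ is continuous in the means. Hence $\mathbb P_{\boldsymbol\nu^i}(\mathcal R)\le\delta$.

Let $S_n$ be the sum of the first $n$ centered rewards of arm 2. The log-likelihood ratio of $\boldsymbol\mu$ against $\boldsymbol\nu^i$ is $N_2I+\alpha_iS_{N_2}$, where $\alpha_1<0<\alpha_3$ are differences of natural parameters. By a change of measure, $\mathcal R$ occurs with this ratio below $L-\log L$ with probability at most $1/L$ under $\boldsymbol\mu$. Put $\alpha=\min_i|\alpha_i|$. With probability at least $1-\delta-2/L$,
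$$N_2I\ge L-\log L+\alpha|S_{N_2}|.\tag{3}$$

Fix a small constant $\zeta>0$. By the central limit theorem and Kolmogorov's inequality, for large $L$ the following event has probability at least $1/2$: $\alpha|S_n|>2\zeta\sqrt L$ for all $n$ with $L-\log L\le nI\le L+\zeta\sqrt L$. On this event, (3) forces $N_2I>L+\zeta\sqrt L$. Therefore, for large $L$,
$$I\,\mathbb E[N_2]\ge(1-\delta-2/L)(L-\log L)+\big(\tfrac12-o(1)\big)\zeta\sqrt L\ge L+\tfrac\zeta3\sqrt L .\qquad∎$$

## C PROOFS OF SECTION 6

We have $u_j\ge1$ and $Kj\beta_j\le(C_0+1)e^{2u_j}$. So for any constant $C$ that does not depend on $C_0$, a large enough $C_0$ ensures
$$C(Kj\beta_j)^C\,e^{-C_0u_j/C}\le1\quad\text{for all }K,j,\delta.\tag{4}$$

We use two standard Chernoff bounds. Let $\bar\mu_{a,n}$ and $\bar c_{a,n}$ be the clipped mean and the average cost of $n$ samples of arm $a$. Then
$$\mathbb P\Big(\sup_{n\ge m}|\bar\mu_{a,n}-\mu_a|\ge x\Big)\le2e^{-mx^2/(2v_+)},\qquad\mathbb P\big(\bar c_{a,m}\le(1-x)c_a\big)\le e^{-mx^2/(2\kappa)}.\tag{5}$$
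The first is the maximal form of Chernoff's inequality, combined with the quadratic lower bound on $d$. The second follows from $e^{-z}\le1-z+z^2/2$ for $z\ge0$. We regard the samples of every step as drawn in advance.

### C.1 Proof of Lemma 1

Put $r_a=2^{-k_a}$. Then $|\lambda_a-\mu_a|\le r_a$ for all $a$, and $U=\{a:r_a>\Delta_a(\boldsymbol\lambda)/16\}$. Define a hybrid instance by $\nu_a=\lambda_a$ for $a\in U$ and $\nu_a=\mu_a$ for $a\notin U$. Lemma 2(b), applied at $\boldsymbol\lambda$ with $\rho=1/16$, shows that $\boldsymbol\nu\in\mathcal S$ and
$$\Delta_a(\boldsymbol\nu)\le\tfrac98\Delta_a(\boldsymbol\lambda)<18r_a\qquad(a\in U).$$

Suppose no arm of $U$ is needed. Then $|\nu_a-\mu_a|\le\Delta_a(\boldsymbol\mu)/32$ for all $a$. Lemma 2(b), now applied at $\boldsymbol\mu$, gives $\Delta_a(\boldsymbol\nu)\ge\frac{15}{16}\Delta_a(\boldsymbol\mu)\ge30r_a$ for $a\in U$. This is a contradiction.

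If $a$ has the lowest level in $U$, then $\|\boldsymbol\mu-\boldsymbol\nu\|_\infty\le r_a$. Gap-continuity gives $\Delta_a(\boldsymbol\mu)<20r_a$, so $a$ is needed. ∎

### C.2 Proof of Proposition 1

If $U=\emptyset$, the anchor is accurate by the definition of $k_a(\boldsymbol\lambda)$. It remains to bound the total price of the raises at the prices $\boldsymbol q$, which also proves termination. Let
$$R^+=\sum_{a\in\mathrm{supp}(\boldsymbol\mu)}q_as_{k_a(\boldsymbol\mu)+1}\le C(u_j+\ell)H(\boldsymbol q,\boldsymbol\mu).$$
A needed arm lies in $\mathrm{supp}(\boldsymbol\mu)$ and has $k_a\le k_a(\boldsymbol\mu)$. Since $s_{k+1}\ge4s_k$, all raises of needed arms together have price at most $\frac43R^+$. By Lemma 1, this settles the gap-continuous case.

For a general task, $\boldsymbol\mu$ is always an admissible candidate. Hence in every iteration
$$z(U)\le R(\boldsymbol\lambda)\le R(\boldsymbol\mu)\le R^+.$$

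- When an arm is raised because $z_a\le z(U)/\sqrt K$, the price is at most $R^+/\sqrt K$. The prices for one arm grow by a factor of at least four. Summed over all $K$ arms, these raises cost at most $\frac43\sqrt KR^+$.
- Otherwise all of $U$ is raised, and $z(U)<\sqrt K z_a$ for the needed arm $a\in U$ given by Lemma 1. Charge the iteration to this raise of $a$. These iterations also cost at most $\frac43\sqrt KR^+$ in total. ∎

### C.3 Budgets

The *charge* of a step is $P=\sum_ac_aN_a$, where $N_a$ counts the pulls made in that step.

**Lemma 3.** *If a step has a fixed budget $b$ and pulls only arms with $c_a\le\bar c$, then $\|P\|_2\le2b+4\kappa\bar c$. Its observed total cost $S$ satisfies $\mathbb E[S]=\mathbb E[P]$.*

**Proof:** First truncate the step after a fixed number of pulls. The difference $S-P$ is a stopped martingale with second moment at most $\kappa\bar c\,\mathbb E[P]$. The expected sum of the squared cost samples obeys the same bound, and hence so does the second moment of the last sample. Since $S$ is at most $b$ plus the last sample,
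$$\|P\|_2\le b+2\sqrt{\kappa\bar c\,\|P\|_2}\le b+\tfrac12\|P\|_2+2\kappa\bar c.$$
Monotone convergence removes the truncation. ∎

### C.4 Proof of Proposition 2

Every round is almost surely finite, by Lemma 3 applied with a valid value of $\kappa$. As $j\to\infty$, the survey statistics $Z_{ab}/m_j$ converge in probability to $\Phi_{ab}(\boldsymbol 1;\boldsymbol\mu)>0$ for $(a,b)\in\mathcal I(\boldsymbol\mu)$, while $\beta_j/m_j\to0$. So LAC stops almost surely.

A wrong answer contains a comparison $(a,b)$ with $\mu_a\le\mu_b$. For such a pair,
$$Z_{ab}\le W_a+W_b,\qquad W_a=N_ad(\hat\mu_a,\mu_a).$$
For fixed sample sizes, $W_a$ and $W_b$ are independent, and Chernoff's inequality gives $\mathbb P(W_a\ge x)\le2e^{-x}$. Thus
$$\mathbb P(W_a+W_b\ge\beta)\le\sum_{i=0}^{\beta}\mathbb P(W_a\ge i)\,\mathbb P(W_b\ge\beta-i-1)\le4e(\beta+1)e^{-\beta}.$$

Step 1 uses one fixed sample size. Given Steps 1 and 2, the block lengths of Step 3 are fixed, and each arm receives at most $2\beta^2$ blocks. By a union bound and (4), round $j$ errs with probability at most
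$$K^2(1+4\beta^4)\cdot4e(\beta+1)\,\delta e^{-C_0u_j}\le\frac{\delta}{2j^2}.$$
Summing over $j$ completes the proof. ∎

### C.5 Proof of Theorem 2

Write $T^*=T^*(\boldsymbol c,\boldsymbol\mu)$ and $H=H(\boldsymbol c,\boldsymbol\mu)$. Let $P_1,P_2,P_3$ be the charges of the three steps of a round.

**Lemma 4.** *Condition on a history that enters Step 3 with an accurate anchor and $B\ge H/4$. Then*
$$\mathbb E[P_3]\le T^*\big(\beta+C\sqrt{\beta\log K}\big)+CB,$$
*and Step 3 passes the test with probability at least $1-C/\beta$. These constants do not depend on $C_0$.*

**Proof:** By Lemma 2(b), $\boldsymbol\lambda$ and $\boldsymbol\mu$ have the same answer, and $\frac78\Delta_a(\boldsymbol\lambda)\le\Delta_a(\boldsymbol\mu)\le\frac98\Delta_a(\boldsymbol\lambda)$. So the pilot size $n^0_a$ of an arm in the support is at least $\beta/(C\Delta_a(\boldsymbol\mu)^2)\ge\beta/C$. With maxima taken over the support, define
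$$X=\max_a\Big(1-\frac{\tilde c_a}{c_a}\Big)_+,\qquad Y=\max_a\sup_{n\ge n^0_a}\frac{|\bar\mu_{a,n}-\mu_a|}{\Delta_a(\boldsymbol\mu)}.$$
By (5), each of $X$ and $Y$ exceeds $x$ with probability at most $2Ke^{-\beta x^2/C}$. Hence
$$\|X\|_2+\|Y\|_2\le C\sqrt{(\log K)/\beta}.$$
Let $\mathcal F=\{X\le1/2,\ Y\le y_0\}$ for a small constant $y_0\le1/18$. By (4), $\mathbb P(\mathcal F^c)\le\beta^{-4}$.

We now work on $\mathcal F$ and ignore the budget, which can only shorten the step. The pilot check succeeds, because $|\tilde\mu_a-\lambda_a|\le(\frac98Y+\frac1{16})\Delta_a(\boldsymbol\lambda)\le\Delta_a(\boldsymbol\lambda)/8$.

*The plan is nearly optimal.* Let $\boldsymbol n^*$ attain $T^*$. Lemma 2(b) gives $(1+CY)\boldsymbol n^*\in F(\tilde{\boldsymbol\mu})$. Apply Lemma 2(c) to this vector with $M=\beta/4$. The resulting feasible vector has coordinates at most $2M/\Delta_a(\tilde{\boldsymbol\mu})^2\le\beta g_a$, so it competes with $\hat{\boldsymbol n}$. Therefore
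$$\boldsymbol c\cdot\hat{\boldsymbol n}\le(1+2X)\,\tilde{\boldsymbol c}\cdot\hat{\boldsymbol n}\le\big(1+C(X+Y+1/\beta)\big)\,\tilde{\boldsymbol c}\cdot\boldsymbol n^*.$$

*The test passes early.* At stage $t$ we have $\boldsymbol N\ge t\hat{\boldsymbol n}$. The clipped means differ from $\tilde\mu_a$ by at most $2Y\Delta_a(\boldsymbol\mu)\le3Y\Delta_a(\tilde{\boldsymbol\mu})$. Undoing the clipping can only move two strictly ordered means apart, which does not decrease $\Phi_{ab}$. Lemma 2(b) thus gives $Z_{ab}\ge t(1-CY)$ for every required comparison. For small $y_0$, the test passes at some stage $t\le\beta(1+CY)+1\le2\beta$.

Rounding to blocks costs at most $\boldsymbol c\cdot\boldsymbol g\le CT^*$. So on $\mathcal F$,
$$P_3\le\big(\beta+C\beta(X+Y)+C\big)\,\tilde{\boldsymbol c}\cdot\boldsymbol n^*+CT^*.$$
We have $\mathbb E[\tilde{\boldsymbol c}\cdot\boldsymbol n^*]=T^*$ and $\|\tilde{\boldsymbol c}\cdot\boldsymbol n^*\|_2\le\sqrt\kappa\,T^*$. The Cauchy–Schwarz inequality yields
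$$\mathbb E[P_3\mathbf 1_{\mathcal F}]\le T^*\big(\beta+C\sqrt{\beta\log K}\big).$$

Every arm in the support has $c_a\le H\le4B$. By Lemma 3, $\mathbb E[P_3\mathbf 1_{\mathcal F^c}]\le C\beta^2B\cdot\beta^{-2}=CB$. This proves the bound on the charge.

In particular $\mathbb E[P_3]\le C\beta B$. By Markov's inequality, the budget $\beta^2B$ is exceeded with probability at most $C/\beta$. On $\mathcal F$, this is the only way to fail. ∎

**One round.** We ignore the test in Step 1, since it can only stop LAC earlier. Let $\bar B_j=\mathbb E[B]=m_j\|\boldsymbol c\|_1$. Then $\|B\|_2\le\sqrt\kappa\,\bar B_j$, and Lemma 3, applied conditionally, gives
$$P_1=\bar B_j,\qquad\|P_2\|_2\le6\kappa\bar B_j,\qquad\|P_3\|_2\le6\kappa\beta^2\bar B_j.\tag{6}$$

Let $\mathcal E_j$ be the event that $\boldsymbol q\ge\boldsymbol c/2$ and that the Step 2 intervals of all arms at all levels contain the true means. By (5) and (4),
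$$\mathbb P(\mathcal E_j^c)\le Ke^{-m_j/(8\kappa)}+2K\sum_{k\ge1}e^{-C_0(u_j+\log k)/(8v_+)}\le\beta^{-4}.$$

Let $\mathcal G_j$ be the event that $\mathcal E_j$ holds and Step 3 is entered. On $\mathcal G_j$ the anchor is accurate and $B\ge H(\boldsymbol q,\boldsymbol\lambda)\ge H/4$. We use Lemma 4 on $\mathcal G_j$, and (6) with Cauchy–Schwarz on $\mathcal E_j^c$. This gives
$$\mathbb E[P_1+P_2+P_3]\le C\bar B_j+\mathbb P(\mathcal G_j)\,T^*\big(\beta_j+C\sqrt{\beta_j\log K}\big).\tag{7}$$

**Late rounds succeed.** Let $j^*$ be the first $j$ with $\bar B_j\ge C_1w(u_j+\ell)H$, where the constant $C_1$ is chosen after $C_0$. Since $u_{j+1}\le2u_j$ and $2\bar B_j\le\bar B_{j+1}\le4\bar B_j$, this inequality holds for all $j\ge j^*$. A round can fail in four ways.

1. The event $\mathcal E_j$ fails. This has probability at most $\beta^{-4}$.
2. The event $\mathcal E_j$ holds and Step 2 is interrupted, so its observed cost exceeds $B\ge\bar B_j/2$. Proposition 1, the identity $\mathbb E[H(\boldsymbol q,\boldsymbol\mu)]=H$ and (6) give $\mathbb E[P_2]\le Cw(u_j+\ell)H+6\kappa\bar B_j/\beta^2$. For $j\ge j^*$, the probability is therefore at most $C/C_1+12\kappa/\beta^2$.
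3. The event $\mathcal E_j$ holds and the anchor has $H(\boldsymbol q,\boldsymbol\lambda)>B$. Then $2H(\boldsymbol q,\boldsymbol\mu)>\bar B_j/2$, which has probability at most $4/C_1$ for $j\ge j^*$.
4. The event $\mathcal G_j$ holds and Step 3 fails. By Lemma 4, this has probability at most $C/\beta$.

Recall that $\beta\ge C_0$. Taking first $C_0$ and then $C_1$ large, each round $j\ge j^*$ fails with probability at most $1/8$.

Since $H\le\|\boldsymbol c\|_1/\Delta_{\min}^2$, the inequality defining $j^*$ holds once $2^j\ge2C_1w\ell/\Delta_{\min}^2$. Thus $u_{j^*}\le C\ell$. By the minimality of $j^*$, or directly if $j^*=1$,
$$\bar B_{j^*}\le C\ell\,(wH+\|\boldsymbol c\|_1).$$

**Summing over rounds.** Let $j_\tau$ be the first round whose Step 3 passes. The rounds are independent, so $\mathbb P(j_\tau\ge j^*+i)\le8^{-i}$. It follows that
$$\sum_j\mathbb P(j_\tau\ge j)\bar B_j\le3\bar B_{j^*},\qquad\mathbb E[\beta_{j_\tau}]\le L+C\ell.$$
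By Lemma 4, we also have $\mathbb P(j_\tau\ge j)\,\mathbb P(\mathcal G_j)\le(1+C/\beta_j)\,\mathbb P(j_\tau=j)$. Multiply (7) by $\mathbb P(j_\tau\ge j)$ and sum over $j$ to obtain
$$\mathbb E[\mathrm{cost}]\le T^*\,\mathbb E\Big[\beta_{j_\tau}+C\sqrt{\beta_{j_\tau}\log K}\Big]+C\ell\,(wH+\|\boldsymbol c\|_1).$$
The first claim follows from Jensen's inequality, $\log K\le\ell$, and $\sum_{a\in\mathrm{supp}(\boldsymbol\mu)}c_a\le H\le CT^*$. The second claim is the first one applied to the surcharged costs. ∎

## D SPECIAL CASES

In this appendix the instance is fixed, and asymptotic notation may depend on it.

**Lemma 5.** *As $\eta\downarrow0$,*
$$T^*(\boldsymbol c+\eta\boldsymbol 1,\boldsymbol\mu)=T^*(\boldsymbol c,\boldsymbol\mu)+2\sqrt{A^*\eta}+o(\sqrt\eta).$$

**Proof:** Consider $e\in E$, with $a=a(e)$ and $b=b(e)$. Its constraint in $F(\boldsymbol\mu)$ says that $n_ad(\mu_a,x)\ge1-n_bd(\mu_b,x)$ for all $x$ between the two means. For large $n_b$, only points with $z=|x-\mu_b|=O(n_b^{-1/2})$ matter. Uniformly over these points,
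$$\big(1-n_bd(\mu_b,x)\big)\frac{d(\mu_a,\mu_b)}{d(\mu_a,x)}=1+\frac{|\mu_a-\mu_b|}{V(\mu_b)\,d(\mu_a,\mu_b)}\,z-(1+o(1))\frac{n_bz^2}{2V(\mu_b)}.$$
Maximizing over $z$ shows that the constraint is equivalent to
$$n_ad(\mu_a,\mu_b)\ge1+\frac{\chi_e+o(1)}{n_b}.\tag{8}$$

For each free arm $b$ in the support, write $n_b=1/(x_b\sqrt\eta)$. For now, restrict to $0<x_b\le\bar x$ with $\bar x$ fixed. For small $\eta$, all constraints between two free arms then hold. By (8), the least expense on the costly arms at prices $\boldsymbol c+\eta\boldsymbol 1$ is $(1+O(\eta))\,p(\boldsymbol y)$, where $y_e=\sqrt\eta\,\chi_ex_{b(e)}+o(\sqrt\eta)$.

Since $p$ is convex and finite near the origin,
$$p(\boldsymbol y)=p(\boldsymbol 0)+\max_{\boldsymbol\xi\in\Lambda}\boldsymbol\xi\cdot\boldsymbol y+o(\|\boldsymbol y\|).$$
So the least total expense for a given $\boldsymbol x$ is $T^*+\sqrt\eta\,(f(\boldsymbol x)+o(1))$, uniformly over the restricted range, where
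$$f(\boldsymbol x)=\max_{\boldsymbol\xi\in\Lambda}\sum_e\xi_e\chi_ex_{b(e)}+\sum_b\frac1{x_b}.$$

Any feasible allocation can be increased to meet the restriction at an extra expense of at most $K\sqrt\eta/\bar x$. Letting $\eta\to0$ and then $\bar x\to\infty$ shows that the coefficient of $\sqrt\eta$ is $\inf_{\boldsymbol x>0}f(\boldsymbol x)$.

The expression in $f$ is linear in $\boldsymbol\xi$ and convex in $\boldsymbol x$, and $\Lambda$ is compact and convex. By Sion's minimax theorem we may exchange the infimum and the maximum. Minimizing over each $x_b$ then gives $2\sqrt{A^*}$. ∎

### D.1 Proof of Theorem 3

Write $x=\mathbb E[\mathrm{cost}]-T^*L$ and $t=\mathbb E[\tau]$. By (1) and Lemma 5, for any $\eta\to0$,
$$x+\eta t\ge\big(2\sqrt{A^*}-o(1)\big)\sqrt\eta\,L-O(1).\tag{9}$$

(i) If $A^*>0$, take $\eta=A^*L^2/t^2$ in (9) and use $L^2/t\to\infty$. If $A^*=0$, the claim follows from $x\ge-T^*$.

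(ii) Put $x'=xM/L$ and $t'=t/(ML)$. For $\eta=M^{-2}$, the remainder in Theorem 2 is $O(\sqrt L)=o(L/M)$. With Lemma 5, this gives
$$x'+t'\le2\sqrt{A^*}+o(1).$$
For any fixed $s>0$, inequality (9) with $\eta=s^2/M^2$ gives
$$x'+s^2t'\ge2s\sqrt{A^*}-o(1).$$
Subtracting, we obtain $(s^2-1)t'\ge2(s-1)\sqrt{A^*}-o(1)$. Letting $s\downarrow1$ and $s\uparrow1$ shows that $t'\to\sqrt{A^*}$. The two displays with $s=1$ then give $x'\to\sqrt{A^*}$. ∎

### D.2 Proof of Corollary 1

Take compact intervals $J_i$ that increase to the whole interval of means, and let $\kappa_i=i$. Run LAC($L^{-2r}$) with $J_i$ and $\kappa_i$, where $i=i(\delta)\to\infty$. Choose this growth so slowly that the length of $J_i$ and the constant in Theorem 2 are both $O(\log L)$.

The algorithm is $\delta$-PAC by Proposition 2. Any fixed instance satisfies Assumption 1 for all small $\delta$, because a nonnegative cost with mean zero vanishes almost surely. The remainder in Theorem 2 is then $O(\sqrt L\log L)=o(L^{1-r})$. The quantities $T^*$ and $A^*$ are invariant under affine changes of the rewards, so the proof of Theorem 3(ii) applies with $M=L^r$. ∎
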